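# A sharp concavity theorem for probabilistic constraints with positive stable processes of index at most 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that a stochastic process stays below a family of concave functions of a decision vector. Prékopa proved that this probability is logarithmic concave if the finite-dimensional distributions of the process are. For positive stable processes of index $\alpha\le 1/2$, which do not satisfy his hypothesis, we prove a stronger conclusion: the stable quantile of the probability is concave. This is an analogue of Ehrhard's Gaussian inequality, and no stronger scale of concavity is possible. The corresponding statement for totally skewed stable laws fails for every $1/2<\alpha<2$. We also extend the logarithmic concavity theorem to processes with an independent infinitely divisible component whose Lévy measures have convex tails. For real Lévy processes this condition is necessary and sufficient.

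## 1 Introduction

The underlying problem of this paper is

$$\text{minimize } g_0(x)\quad\text{subject to } u_t(x)\ge\beta_t,\ t\in T;\quad x\in H, \tag{1.1}$$

where $H$ is a convex set, $g_0$ is convex and the functions $u_t$ are concave. If $\beta_t$ is a stochastic process, the inequalities are replaced by the probabilistic constraint

$$P(x):=\mathbf P\{u_t(x)\ge\beta_t,\ t\in T\}\ge p. \tag{1.2}$$

A probability measure $\mu$ is *logarithmic concave* if $\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all convex sets $A,B$ and $0<\lambda<1$. The basic result about (1.2) is due to Prékopa [12, Theorem 4.1].

**THEOREM 1.1.** *If the finite-dimensional distributions of $\beta_t$ are logarithmic concave, then $P$ is logarithmic concave on $H$.*

One line of later work weakens the hypothesis. Borell's convex measures [5] allow power tails and give a weaker kind of concavity. They do not include the law of two independent positive stable variables. Henrion and Strugarek [10] and Zhang and Lisser [16] obtain convex feasible sets for independent components when $p$ is large enough. Savits [15] studied laws that are logarithmic concave on monotone convex sets only. Badía, Sangüesa and Federgruen [2] proved that one-dimensional compound sums have logarithmic concave distribution functions when the number of terms is logarithmic concave and the terms have a nonincreasing density.

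A second line strengthens the conclusion. For Gaussian processes, Ehrhard's inequality [9, 6] shows that $\Phi^{-1}(P(x))$ is concave, where $\Phi$ is the normal distribution function. Huang, Tang and Wang [11] recently proved the analogous inequality for spherical Cauchy and Student laws. Byczkowski, Małecki and Żak [8] treated further radial laws. They showed that the isotropic stable laws in dimension at least two satisfy the inequality for all convex sets only when $\alpha=1$ or $\alpha=2$.

We consider stable laws whose jumps are all positive. If $F$ is the positive stable distribution function of index $\alpha\le1/2$, our main result states that

$$F^{-1}(P(x))\ \text{ is concave on }\ \{x\in H: u_t(x)\ge0,\ t\in T\}$$

for every positive $\alpha$-stable process, whatever its dependence structure. Together with Ehrhard's theorem and a counterexample, this determines the totally skewed stable laws with such a property: they are those with $\alpha\in(0,1/2]\cup\{2\}$.

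The results are formulated in Section 2. In Section 3 we extend Theorem 1.1 to infinitely divisible processes. Section 4 establishes a property of the stable density. It is used in Section 5 to prove the convexity of a conditional expectation, from which the main theorem is derived in Section 6. Section 7 contains the counterexample, and Section 8 gives consequences for the solution of the problem and a numerical example.

## 2 Probabilistic constraints with stable and infinitely divisible right-hand sides

We suppose that $T$ is finite or countable. Under the regularity assumptions of [12], an interval can be replaced by a countable dense subset [12, (4.2)], so that case is included. Inequalities between vectors are understood componentwise, and $\mathbf 1=(1,\dots,1)$.

For $0<\alpha<1$, let $Z$ be the positive random variable with $\mathbf Ee^{-\lambda Z}=e^{-\lambda^\alpha}$. Let $f$ and $F$ be its density and distribution function, put $F^{-1}(0)=0$, and let $Z_1,Z_2,\dots$ be independent copies of $Z$.

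We call $\beta_t$ a *positive $\alpha$-stable process* if no $\beta_t$ vanishes identically and each finite-dimensional distribution has a Laplace transform

$$\exp\Big\{-\int\langle\lambda,e\rangle^\alpha\,\sigma(de)\Big\},\qquad \lambda\in\mathbb R^m_+, \tag{2.1}$$

where $\sigma$ is a finite measure on $\{e\ge0:\langle e,\mathbf 1\rangle=1\}$. Examples are nonnegative linear combinations of the $Z_j$, the stable subordinator, and integrals of nonnegative kernels with respect to it. For such a process $P$ vanishes outside the convex set

$$H_0=\{x\in H:u_t(x)\ge0,\ t\in T\}.$$

**THEOREM 2.1.** *If $0<\alpha\le1/2$ and $\beta_t$ is a positive $\alpha$-stable process, then $F^{-1}(P(x))$ is concave on $H_0$.*

The function $F^{-1}$ is the best possible. Suppose that an increasing function $\psi$ makes $\psi(P)$ concave in all these problems. The single constraint $x\ge Z$ shows that $\psi\circ F$ is concave, so the concavity of $\psi(P)$ already follows from Theorem 2.1.

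The theorem also has a geometric form. Let $\mu$ be the law of $(Z_1,\dots,Z_n)$, with $\alpha\le1/2$. Let $A,B$ be closed convex sets that contain $0$ and contain, with each point, all smaller points. Then

$$F^{-1}\big(\mu(\lambda A+(1-\lambda)B)\big)\ge\lambda F^{-1}(\mu(A))+(1-\lambda)F^{-1}(\mu(B)), \tag{2.2}$$

with equality for parallel half-spaces. To see this, write the closure of $\lambda A+(1-\lambda)B$, unless it is $\mathbb R^n$, as a countable intersection of supporting half-spaces. Their normals $t$ are nonnegative. Apply the theorem to $\beta_t=\sum t_jZ_j$ and $u_t(x)=x\sup_A\langle t,\cdot\rangle+(1-x)\sup_B\langle t,\cdot\rangle$, $0\le x\le1$.

For $1\le\alpha<2$ we define the totally skewed stable variable $Z$ by $\mathbf Ee^{-\lambda Z}=e^{\lambda\log\lambda}$ if $\alpha=1$, and by $\mathbf Ee^{-\lambda Z}=e^{\lambda^\alpha}$ if $\alpha>1$. We keep the notation $F,Z_1,Z_2$.

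**THEOREM 2.2.** *Let $1/2<\alpha<2$. Put $a=1$ if $\alpha\le1$ and $a=0$ if $\alpha>1$, and let*

$$P(x)=\mathbf P\{Z_1\le x,\ Z_2\le x,\ Z_1+Z_2\le x+a\}.$$

*Then $F^{-1}(P(x))$ is not concave on any half-line $[x_0,\infty)$.*

Logarithmic concavity holds much more widely. Call a closed convex set $C\subset\mathbb R^k\times\mathbb R^m$ *admissible* if $(y,z)\in C$ and $z'\le z$ imply $(y,z')\in C$, and write $C_y=\{z:(y,z)\in C\}$. A Lévy measure $\nu$ on $\mathbb R^m$ has *convex tails* if it is concentrated on $\mathbb R^m_+$ and, for every admissible $C$, the function $\nu(\mathbb R^m\setminus C_y)$ is convex on $\{y:0\in\operatorname{int}C_y\}$.

For example, let $\nu$ be a mixture of measures $\nu_e(dr)$ on rays $\{re:r>0\}$, $e\ge0$, where each $\nu_e((r,\infty))$ is convex in $r>0$. Then $\nu$ has convex tails, because $\sup\{r:re\in C_y\}$ is concave in $y$. This covers the stable laws of every index with jumps in $\mathbb R_+^m$.

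**THEOREM 2.3.** *Let $\beta_t=\gamma_t+\zeta_t$, where the two processes are independent. Suppose that the finite-dimensional distributions of $\gamma_t$ are logarithmic concave, and that those of $\zeta_t$ are infinitely divisible and have Lévy measures with convex tails. Then $P$ is logarithmic concave on $H$.*

*If $\beta_t$, $t\ge0$, is a real Lévy process, then $P$ is logarithmic concave for all choices of $T$ and $u_t$ if and only if its Lévy measure satisfies $\nu((-\infty,0))=0$ and $\nu((r,\infty))$ is convex in $r>0$.*

Theorem 1.1 is the case $\zeta_t=0$.

## 3 Logarithmic concavity for infinitely divisible processes

In this section we prove Theorem 2.3. Let $\mathcal L$ be the class of laws $\mu$ on $\mathbb R^m$ for which $\mu(C_y)$ is logarithmic concave in $y$ for every admissible $C$. It contains the logarithmic concave laws. Up to a reflection it is essentially the class of Savits [15], to whom the following closure properties are due.

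**LEMMA 3.1.** *The class $\mathcal L$ is closed under convolution and weak convergence.*

*Proof.* Let $\mu,\mu'\in\mathcal L$ and let $C$ be admissible. The function $g(y,z)=\mu'(C_y-z)$ is logarithmic concave, upper semicontinuous and nonincreasing in $z$. Hence $\{((y,s),z):g(y,z)\ge e^s\}$ is admissible, and the integrand in

$$(\mu*\mu')(C_y)=\int_{\mathbb R}e^s\,\mu\{z:g(y,z)\ge e^s\}\,ds$$

is logarithmic concave in $(y,s)$. Integration over $s$ preserves logarithmic concavity [13].

For a weak limit, apply the defining inequality to the closed sets $C_y+\varepsilon\mathbf 1$, whose interiors contain $C_y$. Use the portmanteau theorem and let $\varepsilon\downarrow0$. □

*Proof of Theorem 2.3.* Let $\mu$ be infinitely divisible, and let its Lévy measure $\nu$ have convex tails. Put $J_\varepsilon z=(z-\varepsilon\mathbf 1)_+$, and let $\nu_\varepsilon$ be the image of $\nu$ under $J_\varepsilon$, with the origin removed. Its mass $M$ is finite. For an integer $N>M$ put

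$$\mu_N=(1-M/N)\delta_0+\nu_\varepsilon/N.$$

If $C$ is admissible, then so is $C'=\{(y,z):(y,J_\varepsilon z)\in C\}$. If $0\notin C_y$, then $\mu_N(C_y)=0$. On the convex set $\{y:0\in C_y\}$ we have $0\in\operatorname{int}C'_y$, and

$$\mu_N(C_y)=1-\nu(\mathbb R^m\setminus C'_y)/N$$

is concave there. Thus $\mu_N\in\mathcal L$, and the compound Poisson law $\lim_N\mu_N^{*N}$ belongs to $\mathcal L$.

Suitable translates of these laws, convolved with the Gaussian part of $\mu$, tend to $\mu$ as $\varepsilon\downarrow0$. This follows by dominated convergence in the Lévy–Khintchine formula, since $|J_\varepsilon z|\le|z|$. Hence $\mu\in\mathcal L$.

By Lemma 3.1, the finite-dimensional distribution functions of $\beta_t$ are logarithmic concave. They are also nondecreasing, so we may substitute the concave functions $u_t(x)$. A decreasing limit gives the first assertion for countable $T$.

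For a real Lévy process satisfying the stated condition, the finite-dimensional Lévy measures are mixtures on the rays through $(0,\dots,0,1,\dots,1)$ of the kind described in Section 2. This proves sufficiency.

Conversely, suppose that $F_t(r)=\mathbf P\{\beta_t\le r\}$ is logarithmic concave for all $t>0$. For all but countably many $r>0$ we have, as $t\downarrow0$,

$$F_t(-r)/t\to\nu((-\infty,-r]),\qquad -t^{-1}\log F_t(r)\to\nu((r,\infty))$$

(see [14, Corollary 8.9]). The second relation and right continuity show that the tail is convex. The first, together with $F_t(-r)^2\ge F_t(-3r)F_t(r)$, gives $\nu((-\infty,0))=0$. □

## 4 A property of the positive stable density

Put $c=\alpha/\Gamma(1-\alpha)$. We use the following classical facts for $0<\alpha<1$ (see [17]). The density $f$ is bounded, and it is smooth and positive on $(0,\infty)$. It satisfies $f(w)\sim cw^{-1-\alpha}$ as $w\to\infty$. Moreover, for some $\kappa>0$,

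$$\mathbf EZ^{-\alpha s}=\frac{\Gamma(1+s)}{\Gamma(1+\alpha s)}\quad(s\ge0),\qquad -\log f(w)\sim\kappa w^{-\alpha/(1-\alpha)}\quad(w\downarrow0). \tag{4.1}$$

Differentiation of the Laplace transform gives

$$wf(w)=c\int_0^w s^{-\alpha}f(w-s)\,ds. \tag{4.2}$$

In the rest of this section $\alpha<1/2$. Put $h(v)=v^{-1-\alpha}f(1/v)$, so that $h(0+)=c$.

Bosch and Simon [7] proved that $f$ is hyperbolically completely monotone: for each $u>0$, $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$. The same then holds for $h$. By Bondesson [4, Theorem 6.1.1], a function with this property and with value $1$ at $0$ is the Laplace transform of a generalized gamma convolution. Consequently

$$h(v)=c\exp\Big\{-\int\log(1+v/\xi)\,U(d\xi)\Big\} \tag{4.3}$$

for a nonnegative measure $U$ on $(0,\infty)$. A linear term in the exponent is excluded by (4.1). With $\theta=v/(v+\xi)$ we have

$$K(v):=-\frac{vh'(v)}{h(v)}=\int\theta\,dU,\qquad vK'(v)=\int\theta(1-\theta)\,dU. \tag{4.4}$$

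**LEMMA 4.1.** *For $0<\alpha<1/2$, the function $vK'(v)$ is increasing on $(0,\infty)$.*

*Proof.* Put $\Psi(s)=-\log h(e^{s/\alpha})$. Then $\Psi''>0$ by (4.4), and we must show that $\Psi'''>0$. Since $-h'/h$ is completely monotone, the monotone density theorem allows us to differentiate the asymptotic relation for $-\log h$ given by (4.1). Thus $\Psi,\Psi',\Psi'',\Psi'''$ are asymptotic to positive multiples of $e^{s/(1-\alpha)}$ as $s\to\infty$.

The density of $Z^{-\alpha}$ is $M(t)=h(t^{1/\alpha})/\alpha$. With $b=1/\alpha-1>1$, it satisfies

$$M(t)=\frac{\alpha}{\Gamma(b)}\int_t^\infty(r-t)^{b-1}rM(r)\,dr,$$

because by (4.1) both sides have the same Mellin transform. (This is the first step of a beta factorization in [7, Section 3.2].) Equivalently,

$$e^{-\Psi(s)-s/\alpha}=\text{const}\int_0^\infty k(y)e^{-\Psi(s+y)}\,dy,\qquad k(y)=e^{2y}(e^y-1)^{b-1}. \tag{4.5}$$

Suppose that $\Psi'''\le0$ somewhere, and let $s$ be the largest such point. Let $\rho$ be the probability density proportional to the integrand in (4.5). Put

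$$m=\int\Psi'(s+y)\rho(y)\,dy,\qquad A(y)=\Psi'(s+y)-m,\qquad B(y)=\frac{k'(y)}{k(y)}-m.$$

On $(0,\infty)$ we have $A',A''>0$. Since $k'/k=b+1+(b-1)/(e^y-1)$, we also have $B'<0<B''$. Further, $\rho'=(B-A)\rho$ and $\rho$ vanishes at both ends, so $\int A\rho=\int B\rho=0$.

Define $\eta$ by

$$\rho(y)\eta(y)=\int_y^\infty A\rho,\qquad\text{so that}\qquad \rho(y)(1-\eta(y))=-\int_y^\infty B\rho.$$

The monotonicity of $A$ and $B$ gives $0<\eta<1$, and differentiation gives

$$\eta'=-A(1-\eta)-B\eta. \tag{4.6}$$

At $0$ we have $\eta=O(y)$ and $\eta'=O(1)$. At infinity $\eta'$ grows at most exponentially. Hence $\rho\eta'\to0$ at both ends.

We claim that $\eta'\ge0$. With $J=A'(1-\eta)+B'\eta$, equation (4.6) yields

$$(\rho\eta')'=-\rho J,\qquad J'=A''(1-\eta)+B''\eta-(A'-B')\eta'.$$

On a maximal interval where $\eta'<0$, the function $J$ is therefore increasing. But $\rho\eta'$ is negative on this interval and tends to zero at its ends, so $J$ must be positive at some point and negative at a later one. This contradiction proves the claim.

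We now differentiate (4.5) while perturbing the variable of integration, a device used by Ball, Barthe and Naor [3] for the second derivative. Put

$$E(\varepsilon,y)=e^{m\varepsilon}k(y)e^{-\Psi(s+\varepsilon+y)},\qquad I(\varepsilon)=\int_0^\infty E(\varepsilon,y)\,dy,$$

$$R(\varepsilon,y)=(1-\varepsilon\eta'(y))\,E(\varepsilon,y-\varepsilon\eta(y)).$$

The difference $R-E$ is the $y$-derivative of $\int_y^{y-\varepsilon\eta(y)}E(\varepsilon,r)\,dr$. The first three $\varepsilon$-derivatives of this integral at $\varepsilon=0$ are $O(y^b)$ as $y\to0$ and $O(e^{Cy}\rho(y))$ as $y\to\infty$. They thus vanish at both ends, and

$$I^{(j)}(0)=\int_0^\infty\partial_\varepsilon^jR(0,y)\,dy,\qquad j\le3.$$

By (4.6), $\partial_\varepsilon\log R(0,y)=0$ for every $y$. It follows that $I'(0)=0$, and that $\partial^3_\varepsilon R=R\,\partial^3_\varepsilon\log R$ at $\varepsilon=0$. Since $-\log I(\varepsilon)$ differs from $\Psi(s+\varepsilon)$ by an affine function,

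$$\Psi'''(s)=-\frac{I'''(0)}{I(0)}=\int_0^\infty\big[A''(1-\eta)^3+B''\eta^3+2(\eta')^3\big]\rho\,dy>0.$$

This contradicts the choice of $s$. □

## 5 The conditional expectation of the excesses of the jumps

For $w>0$ define a measure on $(0,w)$ by

$$m_w(ds)=c\,s^{-1-\alpha}\frac{f(w-s)}{f(w)}\,ds,$$

and let $m_0=0$. Put

$$G(w,a)=\int(s-a)_+\,m_w(ds),\qquad w,a\ge0. \tag{5.1}$$

This is the expected total excess over $a$ of the jumps of a stable subordinator on $[0,1]$, given that their sum is $w$. By (4.2), $G(w,0)=w$.

**THEOREM 5.1.** *If $0<\alpha\le1/2$, then $G$ is convex on $[0,\infty)^2$.*

*Proof.* By Fourier inversion, $f$ depends continuously on $\alpha$ in the uniform norm. Hence $G(w,a)$ is continuous in $\alpha$, and we may suppose that $\alpha<1/2$. The function $G$ is continuous and nonnegative, and it vanishes for $a\ge w$. It is therefore enough to prove convexity for $0<a<w$.

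Put $v=1/w$ and $r=a/(w-a)$. The substitution $s=wq/(1+q)$ gives $G(w,a)=(w-a)\Lambda(v,r)$, where

$$\Lambda(v,r)=\int_r^\infty(q-r)\,n(v,q)\,dq,\qquad n(v,q)=\frac{c\,v^\alpha}{q^{1+\alpha}(1+q)^{1-2\alpha}}\,\frac{h(v(1+q))}{h(v)}. \tag{5.2}$$

The function $h$ and its derivatives decrease faster than any power, which justifies the differentiations under integral signs below.

The perspective of a convex function is convex, and $1/(w-a)=v(1+r)$. So it suffices to show that $\Lambda$ is convex as a function of the pair $(v(1+r),r)$.

Take a straight line in these variables. At a given point of it write $v'=iv$ and $r'=jr$ with real $i,j$, and put $\tau=r/(1+r)$. Then $r''=0$ and $v''=-2ij\tau v$. We must prove that

$$\Lambda''=i^2v^2\Lambda_{vv}+2ij\,vr\Lambda_{vr}+j^2r^2\Lambda_{rr}-2ij\tau v\Lambda_v\ge0. \tag{5.3}$$

*The case $ij\le0$.* Apply the identity $\Lambda(\cdot,0)=1$ at the point $v(1+y)$. After a change of variable it reads

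$$\frac{h(v(1+y))}{h(v)}=\int_y^\infty(q-y)^{-\alpha}q^{1+\alpha}n(v,q)\,dq.$$

Multiply by $r^{1-\alpha}(y-r)^\alpha y^{-2}$, integrate over $y>r$, and use the beta integral

$$r^{1-\alpha}\int_r^q(y-r)^\alpha(q-y)^{-\alpha}y^{-2}\,dy=\mathrm B(1+\alpha,1-\alpha)\,(q-r)\,q^{-1-\alpha}.$$

Writing $y=rz$ and using (4.3), we obtain

$$\Lambda(v,r)=\frac1{\mathrm B(1+\alpha,1-\alpha)}\int_1^\infty\exp\Big\{-\int\log(1+z\theta r)\,dU\Big\}\frac{(z-1)^\alpha}{z^2}\,dz. \tag{5.4}$$

At the chosen point of the line,

$$(\theta r)''=-2\theta(1-\theta)\,r\,\big[\theta i^2-(1-\tau)ij\big]\le0.$$

The exponent in (5.4) therefore has a nonnegative second derivative there, and (5.3) follows. Taking $j=0$ gives $\Lambda_{vv}\ge0$. Formula (5.4) also shows that $\Lambda_v\le0$.

*The case $ij>0$.* The last term of (5.3) is now nonnegative, and $\Lambda_{rr}=n>0$. It suffices to prove that

$$D:=\Lambda_{vv}-\Lambda_{vr}^2/n\ge0\quad\text{wherever }\Lambda_{vr}<0. \tag{5.5}$$

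Fix $v$ and put $\delta(r)=K(v(1+r))-K(v)$. This function increases strictly from $0$ to $\infty$, and

$$v\Lambda_{vr}=\int_r^\infty(\delta(q)-\alpha)\,n(v,q)\,dq.$$

Thus $\Lambda_{vr}$ increases in $r$ while $\delta<\alpha$, and it is positive afterwards. The set where it is negative, if not empty, is an interval $(0,r_1)$ on which $\delta<\alpha$.

At the right end of this interval, $D(r_1)=\Lambda_{vv}\ge0$. As $r\downarrow0$ we have $\Lambda_{vr}^2/n=O(r^{1-\alpha})$, so $\liminf D\ge0$. We shall obtain (5.5) by showing that $D$ is concave in $r$ on $(0,r_1)$.

Put $V=-\Lambda_{vr}/n$, so that $nV_r=-(n_v+Vn_r)$. Then

$$D_r=\Lambda_{vvr}+2Vn_v+V^2n_r,\qquad D_{rr}=n_{vv}+2Vn_{vr}+V^2n_{rr}-\frac{2(n_v+Vn_r)^2}{n}.$$

Fix $r\in(0,r_1)$, and let $k=vV/r>0$ and $\ell(\varepsilon)=\log n(v(1+\varepsilon),r(1+k\varepsilon))$. With dots denoting derivatives at $\varepsilon=0$,

$$v^2D_{rr}/n=\ddot\ell-\dot\ell^{\,2}\le\ddot\ell+2k\dot\ell+k^2. \tag{5.6}$$

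Let $\widetilde U$ be $U$ with an additional atom of mass $1-2\alpha$ at $\xi=0$, where $\theta=1$. Then

$$\log n=\log c+\alpha\log v-(1+\alpha)\log r-\int\log(1+\theta r)\,d\widetilde U.$$

With $\bar\theta=1-\theta$ and $\omega=\theta r/(1+\theta r)$, this gives

$$\dot\ell=\alpha-(1+\alpha)k-\int\omega(\bar\theta+k)\,d\widetilde U,$$

$$\ddot\ell=-\alpha+(1+\alpha)k^2+\int\big[\omega^2(\bar\theta+k)^2-2\omega\bar\theta(k-\theta)\big]\,d\widetilde U.$$

Hence the right-hand side of (5.6) equals

$$-\alpha(1-k)^2+\int\omega\Big[\bar\theta(1-k)^2-\bar\theta(1-2\theta-\omega\bar\theta)-2k\bar\theta(1-\omega)-k^2(2+\bar\theta-\omega)\Big]d\widetilde U.$$

The last two terms in the bracket are nonpositive. When $v$ is replaced by $v_1=v(1+r)$, the quantity $\theta$ becomes $\theta+\omega\bar\theta$. By (4.4) and Lemma 4.1, therefore,

$$\int\omega\bar\theta\,d\widetilde U=\delta(r),\qquad\int\omega\bar\theta(1-2\theta-\omega\bar\theta)\,d\widetilde U=v_1K'(v_1)-vK'(v)\ge0.$$

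We conclude that $v^2D_{rr}/n\le(\delta(r)-\alpha)(1-k)^2\le0$, as required. □

The classical majorization argument turns this theorem into the form needed in the next section.

**LEMMA 5.2.** *Let $0<\alpha\le1/2$, and let $w=\sum\lambda_iw_i>0$ be a finite convex combination of numbers $w_i\ge0$. Let $\psi$ be convex on $[0,\infty)$ and let $\psi_i$ be measurable on $[0,w_i]$. Suppose that all these functions are finite, nonnegative and zero at $0$, and that*

$$\psi\Big(\sum\lambda_is_i\Big)\le\sum\lambda_i\psi_i(s_i),\qquad0\le s_i\le w_i.$$

*Then $\int\psi\,dm_w\le\sum\lambda_i\int\psi_i\,dm_{w_i}$.*

*Proof.* If $w_i>0$, define $s_i(q)$ for $q>0$ by $m_{w_i}((s_i(q),w_i))=q$. This function decreases continuously from $w_i$ to $0$ and carries Lebesgue measure to $m_{w_i}$. If $w_i=0$, put $s_i=0$.

Let $S=\sum\lambda_is_i$. Every $a\in(0,w)$ equals $S(q_0)$ for some $q_0$. Since all the $s_i$ are nonincreasing, Theorem 5.1 gives

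$$\int_0^\infty(S-a)_+\,dq=\sum\lambda_iG(w_i,s_i(q_0))\ge G(w,a).$$

For $a=0$ and $a\ge w$ the two outer members are equal. As $\psi$ is a nonnegative mixture of the functions $(s-a)_+$, $a\ge0$, we get

$$\int\psi\,dm_w\le\int_0^\infty\psi(S)\,dq\le\sum\lambda_i\int_0^\infty\psi_i(s_i)\,dq=\sum\lambda_i\int\psi_i\,dm_{w_i}.\qquad\square$$

## 6 Concavity of the stable quantile of the constraining function

In this section we prove Theorem 2.1. We combine a maximum principle along a semigroup, as in Borell's proof of the Gaussian inequality [6], with the envelope method of Alvarez, Lasry and Lions [1]. Lemma 5.2 controls the nonlocal generator.

*Proof of Theorem 2.1.* We first consider $\beta=A\mathbf Z$, where $\mathbf Z=(Z_1,\dots,Z_n)$ and $A=(a_{kj})$ is a nonnegative matrix with no zero column. Fix vectors $b^0,b^1$ with positive components and a number $L>0$. For $z=(z_0,z_1,\dots,z_n)\in[0,1]\times\mathbb R^n_+$ and $\tau\ge0$ put

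$$\varphi(z)=L\min_k\Big[(1-z_0)b^0_k+z_0b^1_k-\sum_{j=1}^na_{kj}z_j\Big],$$

$$g(\tau,z)=\mathbf EF\big(\varphi(z+\tau^{1/\alpha}(0,\mathbf Z))\big),\qquad W=F^{-1}(g).$$

The set $\Omega=\{\varphi\ge0\}$ is compact and convex. The function $g$ is continuous and nonincreasing in $z_1,\dots,z_n$. It satisfies $g\le F(\varphi)$, and it is positive exactly where $\varphi>0$.

Since $F(\varphi)$ is bounded and Lipschitz and $\alpha<1$, Kolmogorov's equation holds pointwise, with both sides continuous:

$$\partial_\tau g=\mathcal Ag,\qquad\mathcal Ag(z)=c\sum_{j=1}^n\int_0^\infty[g(z+ye_j)-g(z)]\,y^{-1-\alpha}\,dy. \tag{6.1}$$

Here $e_j$ is the unit vector of the coordinate $z_j$. We shall show that $W(\tau,\cdot)$ is concave on $\Omega$ for $0\le\tau\le1$.

*The concave envelope.* Let $W^*(\tau,\cdot)$ be the least concave majorant of $W(\tau,\cdot)$ on $\Omega$, extended by zero outside $\Omega$, and put $g^*=F(W^*)$. On $\Omega$ we have $W\le W^*\le\varphi$, with equality at $\tau=0$. By Carathéodory's theorem,

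$$W^*(\tau,z)=\max\Big\{\sum_{i=1}^{n+2}\lambda_iW(\tau,z^i):\ z=\sum\lambda_iz^i,\ z^i\in\Omega\Big\}, \tag{6.2}$$

where the maximum is over convex combinations.

By compactness, $W^*$ is upper semicontinuous on $[0,1]\times\Omega$. It is nonincreasing in each $z_j$, $j\ge1$, as one sees by multiplying the $j$th coordinates of all the $z^i$ by a common factor in $[0,1]$. In a maximizing combination we discard zero weights. Then $W^*=W$ at each $z^i$.

*The generator applied to the envelope.* Fix $\tau$, and omit it from the notation where possible. Take $z$ with $w=W^*(z)>0$ and a maximizing combination in (6.2), and put $w_i=W^*(z^i)$. We claim that

$$\mathcal Ag^*(z)\ge f(w)\sum\lambda_i\,\partial_\tau W(\tau,z^i). \tag{6.3}$$

Fix $j\ge1$. For $s\ge0$ define

$$y(s)=\sup\{y\ge0:\ z+ye_j\in\Omega,\ W^*(z+ye_j)\ge w-s\},$$

and define $y_i(s)$ in the same way from $z^i$ and $w_i$. Since $W^*$ is concave on $\Omega$ and $w=\sum\lambda_iw_i$, these functions are concave and nondecreasing, and

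$$y\Big(\sum\lambda_is_i\Big)\ge\sum\lambda_iy_i(s_i). \tag{6.4}$$

As $\varphi(z)>0$, we have $y(w)>0$, and hence $y(s)\ge y(w)\min(1,s/w)$. The same applies to $y_i$ when $w_i>0$.

Put

$$\psi(s)=s^{1+\alpha}y(s)^{-\alpha}\quad(s>0),\qquad\psi_i(s)=s^{1+\alpha}y_i(s)^{-\alpha}\quad(0<s\le w_i),$$

and give all these functions the value $0$ at $s=0$. The function $s^{1+\alpha}y^{-\alpha}$ is jointly convex and nonincreasing in $y$. Thus $\psi$ is convex, and by (6.4) the hypotheses of Lemma 5.2 hold.

By monotonicity of $W^*$, for $0<s<w$ the set $\{y\ge 0:W^*(z+ye_j)<w-s\}$ is a half-line with endpoint $y(s)$. Fubini's theorem gives

$$c\int_0^\infty[g^*(z)-g^*(z+ye_j)]\,y^{-1-\alpha}\,dy=\frac c\alpha\int_0^wf(w-s)\,y(s)^{-\alpha}\,ds=\frac{f(w)}\alpha\int\psi\,dm_w<\infty.$$

The same formula holds at each $z^i$ with $w_i>0$. Applying Lemma 5.2 and summing over $j$, we obtain

$$\frac{\mathcal Ag^*(z)}{f(w)}\ge\sum_{w_i>0}\lambda_i\frac{\mathcal Ag^*(z^i)}{f(w_i)}.$$

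Now $g^*\ge g$ with equality at $z^i$. For $w_i>0$ this gives

$$\mathcal Ag^*(z^i)\ge\mathcal Ag(z^i)=f(w_i)\,\partial_\tau W(\tau,z^i).$$

If $w_i=0$, then $\varphi(z^i)=0$ and $W(\cdot,z^i)$ vanishes identically. This proves (6.3).

*The maximum principle.* Suppose that, for some $\varepsilon>0$, the function $g^*-g-\varepsilon\tau$ has a positive maximum on $[0,1]\times\Omega$, attained at $(\tau,z)$. Then $\tau>0$ and $w=W^*(\tau,z)>0$. Since $g^*-g=0$ outside $\Omega$, the maximum in the space variable is global, so $\mathcal Ag^*(z)\le\mathcal Ag(z)$.

Choose a maximizing combination in (6.2). For every $\tau'$ we have $F(\sum\lambda_iW(\tau',z^i))\le g^*(\tau',z)$, with equality at $\tau'=\tau$. Taking left derivatives at the maximum gives

$$f(w)\sum\lambda_i\,\partial_\tau W(\tau,z^i)\ge\partial_\tau g(\tau,z)+\varepsilon\ge\mathcal Ag^*(z)+\varepsilon.$$

This contradicts (6.3). Hence $g^*=g$, and $W(\tau,\cdot)$ is concave on $\Omega$.

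*Passage to the limit.* Put $\tau=1$ and $z_1=\dots=z_n=0$, and let $L\to\infty$. Since $\mathbf Z$ has a density, $g$ tends to $\mathbf P\{A\mathbf Z\le(1-z_0)b^0+z_0b^1\}$. Thus

$$b\mapsto F^{-1}(\mathbf P\{\beta\le b\}) \tag{6.5}$$

is concave on the open positive orthant when $\beta=A\mathbf Z$.

These vectors are exactly those for which $\sigma$ in (2.1) has finite support. Every finite-dimensional distribution of a positive $\alpha$-stable process is therefore a weak limit of such laws. Its marginals are continuous, so its distribution function is continuous, and the approximating distribution functions converge everywhere. It follows that (6.5) is concave and nondecreasing on the closed orthant for every such distribution.

Substituting $b_t=u_t(x)$ proves the theorem for finite $T$. For countable $T$, the function $F^{-1}(P)$ is a decreasing limit of nonnegative concave functions on $H_0$. □

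## 7 The indices between 1/2 and 2

As in the isotropic case [8], the obstruction appears in the second term of a tail expansion.

*Proof of Theorem 2.2.* Let $f_1$ and $f_2$ be the densities of $Z_1$ and $S=Z_1+Z_2$, and let $F_2$ be the distribution function of $S$. By stability, $F_2^{-1}$ is an increasing affine function of $F^{-1}$. Write

$$F_2^{-1}(P(x))=x+a-d(x).$$

We must show that $d$ is not convex on any half-line.

For $x>a$, the events $\{Z_1>x,\ S\le x+a\}$ and $\{Z_2>x,\ S\le x+a\}$ are disjoint. Hence

$$\int_{a-d(x)}^af_2(x+y)\,dy=2\int_0^\infty f_1(x+y)F(a-y)\,dy. \tag{7.1}$$

Here $f_j(x)\sim jCx^{-1-\alpha}$ for some $C>0$, and $F(a-y)=O(e^{-y})$. Therefore, as $x\to\infty$,

$$d(x)\to d_\infty=\int_0^\infty F(a-y)\,dy\in(0,\infty).$$

A convex function on a half-line is never smaller than its finite limit at infinity. So it is enough to show that $d(x)<d_\infty$ for all large $x$. We use the standard representations and expansions of stable densities [17, Chapter 2].

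If $1/2<\alpha<1$, then

$$f_j(x)=\frac1\pi\sum_{k\ge1}(-1)^{k-1}j^k\,\frac{\Gamma(k\alpha+1)}{k!}\sin(\pi k\alpha)\,x^{-k\alpha-1},$$

and the second term is positive. If $\alpha=1$, then

$$f_j(x)=\frac1\pi\int_0^\infty e^{-xr-jr\log r}\sin(\pi jr)\,dr=\frac j{x^2}+\frac{2j^2\log x}{x^3}+O(x^{-3}).$$

In both cases

$$f_j(x)=jCx^{-1-\alpha}\big(1+j\epsilon(x)+o(\epsilon(x))\big),$$

where $\epsilon(x)$ is a positive multiple of $x^{-\alpha}$ or of $x^{-1}\log x$, respectively. Since $1/x=o(\epsilon(x))$, equation (7.1) and dominated convergence give

$$d(x)=d_\infty\big(1-\epsilon(x)+o(\epsilon(x))\big),$$

which is less than $d_\infty$ for large $x$.

If $1<\alpha<2$, then $f_j(x)=jCx^{-1-\alpha}(1+O(x^{-\alpha}))$ and $a=0$. Expanding $(1+y/x)^{-1-\alpha}$ on both sides of (7.1) gives

$$d(x)=d_\infty-\frac{1+\alpha}x\Big[\frac{d_\infty^2}2+\int_0^\infty yF(-y)\,dy\Big]+o(1/x).$$

This is again less than $d_\infty$ for large $x$. □

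## 8 Remarks on the solution of the problem and a numerical example

Under the assumptions of Theorem 2.1, put $Q=F^{-1}(P)$. For $0<p<1$, the constraint (1.2) is equivalent to $x\in H_0$, $Q(x)\ge F^{-1}(p)$. Since $Q$ is concave, the infimum of $g_0$ under (1.2) is a convex function of $F^{-1}(p)$.

At an interior point $x_0$ of $H_0$ where $P$ is positive and differentiable, the theorem gives the valid linear inequality

$$Q(x_0)+\nabla Q(x_0)(x-x_0)\ge F^{-1}(p). \tag{8.1}$$

The function $\log F$ is concave by Theorem 2.3. Hence (8.1) always implies the inequality obtained by linearizing $\log P$ at $x_0$.

The difference can be large. Let $\alpha=1/2$, so that $F(x)=\operatorname{erfc}(1/(2\sqrt x))$, and consider

$$\text{minimize }x\quad\text{subject to }\mathbf P\{Z_1\le x,\ Z_2\le x\}\ge0.9.$$

The optimum is approximately $121$. At $x_0=1$ we have $P\approx0.2299$, $P'\approx0.2107$, $Q\approx0.347$ and $Q'\approx0.314$, while $F^{-1}(0.9)\approx31.66$. Linearizing $\log P$ gives a lower bound of about $2.5$ for the optimum. Inequality (8.1), which uses the same values of $P$ and $P'$, gives about $101$.
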